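# Deterministic domain consistency for the SPREAD Constraint with holes and a variable mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timetables and rosters are usually expected to share the load evenly. The SPREAD constraint expresses this through the mean μ and the standard deviation σ of n variables. Schaus, Deville, Dupont and Régin proved that the least variance is a convex function of the mean once the domains are relaxed to real intervals. We study the same function for arbitrary finite integer domains, where convexity fails. Let the domains have total size N and width at most d, let μ lie in an interval, and let σ be bounded from above. We achieve domain consistency deterministically in time $\tilde O((nd)^{3/2+\varepsilon})$ for every fixed ε > 0, against $O(n^2d^2)$ for the known dynamic program. Time $\tilde O(N+d^{7/2})$ also suffices. When the mean is unrestricted, $O(N\log^4N)$ arithmetic operations are enough, whatever the widths.

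## 1 Introduction

Balance is a frequent requirement in assignment problems, for instance when courses are allotted to periods or patients to nurses. A load is then a sum of indivisible amounts, so its domain often has holes. A propagator that reads only the bounds of the domains may rely on values that no solution can take.

The constraint SPREAD(X, μ, σ) of Pesant and Régin [2] links the variables X to their mean μ and standard deviation σ. Schaus, Deville, Dupont and Régin [1] relax each domain to a real interval. Their Theorem 2 states that the least variance is then convex and differentiable in the mean, and they give quadratic-time propagators for X and μ. Later work obtained integer bound consistency for a fixed mean [3], rational bound consistency for a variable mean [4], and explanations for a variable mean [5]. These propagators ignore holes. Pesant [6] achieves domain consistency by dynamic programming over partial sums. For n domains of total size N and width at most d, that program takes O(ndN) time, which is $O(n^2d^2)$ for dense domains.

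We treat arbitrary finite integer domains, an interval for μ and an upper bound $\sigma^{\max}$. A lower bound on σ is not enforced. Let ρ be the smaller of d and a quantity of order $1+\sigma^{\max}\sqrt n$, and let m = min(n, ρ). Our main result, Theorem 4, is a deterministic propagator that removes every unsupported value and finds the exact bounds of μ and the least σ. For every fixed ε > 0, its running time is

$$\tilde O\Big(N+\min\big\{N\rho\sqrt m,\;\; n\rho^{3/2+\varepsilon}\sqrt m,\;\; \rho^{7/2}\big\}\Big).$$

Up to logarithmic factors, the first term of the minimum already gains a factor of at least $\sqrt n$ over [6].

For a fixed mean, minimizing the variance is a multiple-choice knapsack problem. One optimum of such a problem can be found in time $O(N+d^4)$ by an algorithm of Pawlewicz [7]. With randomization, Vaughn [8] obtains $\tilde O(N+d^2\min(n,d))$ and Zhou [9] obtains $\tilde O(Nd\sqrt{\min(N,d)})$. Our propagator decides all N values, lets the mean vary, and makes no errors. Its third term is below the bound of [7], and its second is below that of [8] when n is polynomially smaller than d. For larger n, the randomized bound of [8] for one optimum can be smaller than ours.

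Section 2 fixes the notation. Section 3 proves the counterpart of the convexity theorem of [1] for the true domains. It shows that the hard part of the filtering is confined to a few short windows of sums.

Section 4 handles all other sums in near-linear time. This settles the case of an unrestricted mean.

Section 5 uses the quadratic cost to speed up one layer of the dynamic program.

Section 6 shortens the layers. A random order of the variables is known to keep the partial sums small [14]. We construct such an order deterministically, with polylogarithmic overhead. Section 7 assembles the propagator.

## 2 Background

We use the following notation.

- The domains $D_1,\dots,D_n$ are nonempty finite sets of integers, given as sorted lists, and $N=\sum_i|D_i|$. The integer d ≥ 1 bounds every width $\max D_i-\min D_i$.
- An *assignment* is a vector $x\in D_1\times\dots\times D_n$. Its sum is S(x), and $v(x)=\sum_i x_i^2-S(x)^2/n$ is n times its variance. The vector $x[i\leftarrow a]$ is x with its i-th entry replaced by a.
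- $Q=[q^-,q^+]$ is the set of integers that lie in $[n\mu^{\min},n\mu^{\max}]$ and between the least and the greatest sum of an assignment. We assume it nonempty, since otherwise the constraint fails.
- $\pi=n(\sigma^{\max})^2$. As nv(x) is an integer, we may round nπ down to an integer. We put $\rho=\min\{d,\lfloor\sqrt{8\pi}\rfloor+1\}$.
- U ≥ 2 bounds n, d, nπ and the absolute values in the domains. The notation $\tilde O$ hides a polynomial in log U, which may depend on the fixed number ε.
- Among indices numbered from 0, a *dyadic interval* is one of the form $[j2^r,(j+1)2^r)$.

For every real c we have

$$v(x)=\sum_i(x_i-c)^2-\frac{(S(x)-nc)^2}{n}.\tag{1}$$

**Definition 1.** A *solution* is an assignment with $S(x)\in Q$ and v(x) ≤ π. A value $a\in D_i$ is *supported* if some solution has $x_i=a$. Achieving *domain consistency* means removing exactly the unsupported values.

**Definition 2 (Least variance on the true domains).** Π(X, q) is the problem of minimizing v(x) over the assignments of sum q. Its optimal value is f(q), with f(q) = +∞ if there is no such assignment.

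The centered assignments of [1, 2] have a discrete analogue. It is the classical greedy sequence for multiple-choice knapsack. Sweeping a center is also the usual parametric approach to variance minimization [10].

**Definition 3 (Chain).** A *step* of variable i is a pair b < b′ of consecutive values of $D_i$, and its *midpoint* is (b + b′)/2. Sort all M = N − n steps by midpoint, breaking ties arbitrarily, and call the midpoints $c_1\le\dots\le c_M$. Let $z^0$ give each variable its least value. Obtain $z^k$ from $z^{k-1}$ by performing the k-th step, and put $s_k=S(z^k)$.

Thus $1\le s_k-s_{k-1}\le d$. All numbers $s_k$ and $v(z^k)$ are obtained in O(N log N) operations, without storing the vectors.

**Lemma 1.** Both $z^{k-1}$ and $z^k$ give each variable a value of its domain nearest to $c_k$.

*Proof.* In either vector, the steps already performed have midpoint at most $c_k$, and the others have midpoint at least $c_k$. □

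*Example 1 (Building the chain).* We put holes in the running example of [1] and take $D_1=\{1,3\}$, $D_2=\{2,6\}$, $D_3=\{3,4,9\}$. The midpoints are 2, 3.5, 4 and 6.5. The chain is (1,2,3), (3,2,3), (3,2,4), (3,6,4), (3,6,9), with sums 6, 8, 9, 13, 18.

## 3 Study of Π(X, q)

The function f need not be convex or even finite. We show that it is known exactly at the sums of the chain and lies above a concave arc between two of them. Moreover, it is large strictly inside a long step.

**Theorem 1 (Characteristics of f).** Let 1 ≤ k ≤ M and $g=s_k-s_{k-1}$.

1. $f(s_{k-1})=v(z^{k-1})$ and $f(s_k)=v(z^k)$.
2. If $s_{k-1}\le q\le s_k$, then
$$f(q)\ \ge\ \frac{(s_k-q)f(s_{k-1})+(q-s_{k-1})f(s_k)}{g}+\frac{(q-s_{k-1})(s_k-q)}{n}.$$
3. If $s_{k-1}<q<s_k$, then $f(q)>g^2/8$.

*Proof.* Let G be the minimum of $\sum_i(x_i-c_k)^2$ over all assignments. By (1), $f(q)\ge G-(q-nc_k)^2/n$ for every q.

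1. By Lemma 1, the vectors $z^{k-1}$ and $z^k$ attain G. They therefore attain this lower bound at their own sums.
2. The lower bound is a quadratic in q with leading coefficient −1/n, and it agrees with f at $s_{k-1}$ and $s_k$. Hence it equals the stated expression.
3. Let x have sum q. Since $q>s_{k-1}$, some $x_j$ exceeds $z_j^{k-1}$. The step leaving $z_j^{k-1}$ has midpoint at least $c_k$, so $x_j>c_k$. Symmetrically, $q<s_k$ gives an entry below $c_k$. The variable of step k has no value at distance less than g/2 from $c_k$. So two entries of x differ by more than g/2, and $v(x)>(g/2)^2/2$. □

The following consequence plays the role that convexity has in [1].

**Corollary 1.** Let x be an assignment with v(x) ≤ π.

(a) Some $x'=z^k$ satisfies v(x′) ≤ v(x) and |S(x′) − S(x)| < ρ.

(b) For each i, some $x'=z^k[i\leftarrow x_i]$ satisfies the same two inequalities.

*Proof.* Part (a) is trivial if M = 0, and follows from item 1 if S(x) is a sum of the chain. Otherwise S(x) lies strictly inside a step. The length of that step is at most d, and less than $\sqrt{8\pi}$ by item 3, so it is at most ρ. By items 1 and 2, one of its ends is a suitable x′.

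For (b), apply (a) after replacing $D_i$ by $\{x_i\}$. With the other steps kept in the same order, the new chain consists of the vectors $z^k[i\leftarrow x_i]$. □

*Example 2 (Study of f).* The domains of Example 1 give the following values. The sums of the chain are in bold.

| q | **6** | 7 | **8** | **9** | 10 | 11 | 12 | **13** | 14 | 15 | 16 | 17 | **18** |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| 3f(q) | 6 | 14 | 2 | 6 | 38 | 38 | 18 | 14 | 86 | ∞ | 98 | ∞ | 54 |

The relaxed function of [1] has minimum 0 at q = 9. The true minimum is 2/3, at q = 8.

## 4 Propagation from σ to X

We say that $a\in D_i$ has a *chain support* if some $z^k[i\leftarrow a]$ is a solution. There are up to $N^2$ such vectors, but few of them have to be examined.

**Lemma 2.** The values with a chain support can be found in $O(N\log^4N)$ arithmetic operations.

*Proof.* For every dyadic interval of chain indices, store the lower convex hull of the points $(s_k,v(z^k))$. This takes O(N log N) operations. A *hull query* minimizes $v(z^k)-\xi s_k$ over an interval of indices, for a given ξ. Binary search in O(log N) hulls answers it in $O(\log^2N)$ operations.

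Fix i, and put $H(a,k)=v(z^k[i\leftarrow a])$ and $t_k=s_k-z_i^k$. The entry $z_i^k$ is found by binary search among the steps of i. On a range of indices where $z_i^k$ has a constant value b,

$$H(a,k)=v(z^k)-\frac{2(a-b)}{n}s_k+\text{a term independent of }k.$$

So H(a, ·) can be minimized over an interval with one hull query, plus one for each step of i inside the interval.

The sequence $t_k$ is nondecreasing. Hence the indices with $t_k+a\in Q$ form an interval, found by binary search. Cut it into O(log N) dyadic intervals and attach a to each of them.

Consider a dyadic interval K with a nonempty sorted list R of attached values. For a < a′ and k < k′,

$$H(a',k')-H(a',k)-H(a,k')+H(a,k)=-\tfrac2n(a'-a)(t_{k'}-t_k)\le0.$$

Therefore, if $k^*$ minimizes H(a, ·) over an interval, larger values have a minimizer at or after $k^*$, and smaller values have one at or before it. We treat the median of R and recurse on both sides. The intervals at one depth overlap only at their ends. If K contains p steps of i, this takes O((|R| + p) log N) hull queries.

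Summed over all i and K, both |R| and p total O(N log N). A value has a chain support exactly when one of its minima is at most π. □

**Theorem 2 (Unrestricted mean).** If $Q=[s_0,s_M]$, then domain consistency and the least σ are obtained in $O(N\log^4N)$ arithmetic operations.

*Proof.* Every assignment has its sum in Q. By Corollary 1, every supported value has a chain support, and the least value of v is attained on the chain. □

No such bound can hold for every Q unless P = NP. Indeed, Subset Sum is the case of a single sum, domains $\{0,a_i\}$ and a large π.

*Example 3 (A support outside the chain).* In Example 1, take Q = [10, 12] and π = 8. The only solution is (3,6,3). The value 3 of the first variable has no chain support, since the vectors $z^k[1\leftarrow3]$ have sums 8, 8, 9, 13 and 18.

## 5 Adding one variable

One layer of the dynamic program combines an arbitrary table with a parabola from which some points are missing. We show that this can be done without examining all pairs.

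We count modulo a small number and subtract the false positives, following Chi, Duan, Xie and Zhang [11]. Building the modulus one prime at a time is a known way to avoid randomness [12, 13]. The quadratic cost makes the false positives easy to list and the near ties rare. All numbers in this section are rationals whose numerators and common denominator are bounded by $U^{O(1)}$.

**Lemma 3.** Let L be a power of 4. Let A and C be tables, each indexed by L consecutive integers, with entries possibly +∞. Let D be a set of differences t − s of their indices. Call (s, t) *good* if $t-s\in D$ and

$$E(s,t):=A(s)+(t-s)^2+C(t)<0.$$

The number of good pairs with each given s, with each given t, and with each given t − s can be computed deterministically in total time $\tilde O(L^{3/2+\varepsilon})$.

*Proof.* Discard the indices with infinite entries. To *count* a set of pairs will mean to compute these three families of numbers for its pairs with $t-s\in D$.

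*Rounding.* Let $\Theta=2^jL$ exceed all |A(s)|, |C(t)| and $(t-s)^2$, with j = O(log U). For θ = L, 2L, …, Θ put

$$E_\theta=\lfloor A(s)/\theta\rfloor+\lfloor(t-s)^2/\theta\rfloor+\lfloor C(t)/\theta\rfloor.$$

Then $\theta E_\theta\le E<\theta(E_\theta+3)$. Also $E_{\theta/2}=2E_\theta+\beta$, where β is the number of odd terms among the three terms of $E_{\theta/2}$. Hence $\{E_\Theta<0\}$ is the disjoint union of

$$\{E<0\},\qquad Z_L=\{E_L<0\le E\},\qquad Z_\theta=\{E_\theta=-1,\ \beta\ge2\}\quad(\theta=2L,\dots,\Theta).$$

The condition $E_\Theta<0$ means that A(s) < 0 or C(t) < 0, so ordinary convolutions count this set in time $\tilde O(L)$. It remains to count $Z_L$ and the sets $Z_\theta$.

*Blocks.* Cut both index ranges into blocks of length $\sqrt L$. There are L pairs of blocks. On the pair starting at $(s_0,t_0)$,

$$E=\alpha(s)+\gamma(t)-2(s-s_0)(t-t_0),\tag{2}$$

where $\alpha(s)=A(s)+(t_0-s)^2-(t_0-s_0)^2$ and $\gamma(t)=C(t)+(t-s_0)^2$. The subtracted term lies in [0, 2L).

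*Counting $Z_L$.* Its pairs satisfy 0 ≤ E < 2L, hence 0 ≤ α + γ < 4L. By sorting γ in each pair of blocks, we list all pairs with the latter property. This takes time $\tilde O(L^{3/2})$ plus $\tilde O(1)$ per listed pair, and we then test each of them.

Every listed pair has −2L < E < 4L. For t ≠ t′, the difference E(s,t) − E(s,t′) is affine in s with slope 2(t′ − t). So at most 1 + 6L/|t − t′| ≤ 7L/|t − t′| indices s are listed with both t and t′. If s occurs in $n_s$ listed pairs, it follows that

$$\sum_s n_s(n_s-1)\le\sum_{t\ne t'}\frac{7L}{|t-t'|}=O(L^2\log 2L).$$

By the Cauchy–Schwarz inequality, $\sum_s n_s=\tilde O(L^{3/2})$.

*Choosing a modulus.* Fix θ ≥ 2L and put $F=\lfloor\alpha/\theta\rfloor+\lfloor\gamma/\theta\rfloor$. By (2), |E/θ − F| < 2, so $|E_\theta+1-F|\le3$. Call a triple (s, t, r), with r an integer and |r| ≤ 3, *bad for P* if F(s,t) + r is a nonzero multiple of P.

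In each pair of blocks, sort the numbers $\lfloor\gamma(t)/\theta\rfloor$ by residue modulo P and then by value. For given s and r, the bad triples occupy at most two ranges of this list. We can thus find their total number in time $\tilde O(L^{3/2})$, and list them with $\tilde O(1)$ further time each.

Let g = ⌈1/ε⌉ and $R=\lceil L^{1/(2g)}\rceil$. For j = 1, …, g, choose the prime $p_j\in(2^jR,2^{j+1}R]$ that minimizes the number of triples bad for $p_1\cdots p_j$. There are Ω(R/log 2R) candidates, and each nonzero F + r has O(log U) prime factors. So each round multiplies the number of bad triples, initially at most $7L^2$, by $O(\log^2U/R)$. The product $P=p_1\cdots p_g$ is $O(\sqrt L)$ and has $\tilde O(L^{3/2})$ bad triples. Choosing it takes time $\tilde O(RL^{3/2})$.

*Counting $Z_\theta$.* The condition β ≥ 2 splits into four parity patterns, each of which restricts s, t and t − s separately. Fix a pattern. We first count its pairs with $E_\theta\equiv-1\pmod P$. The numbers for each t are read from the product

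$$\Big(\sum_s Y^sZ^{\lfloor A(s)/\theta\rfloor}\Big)\Big(\sum_{a\in D}Y^aZ^{\lfloor a^2/\theta\rfloor}\Big)\bmod (Z^P-1),$$

with s and a restricted by the pattern. Fast polynomial multiplication computes it in time $\tilde O(LP)$. The numbers for each s and each t − s come from the two analogous products.

We then subtract the counted pairs with $E_\theta\ne-1$. Each of them occurs exactly once among the bad triples with $r=E_\theta+1-F$, and these we can list. □

**Corollary 2.** Let w ≥ δ ≥ 1 and z be integers, let A and B be tables indexed by [−w, w], and let Δ ⊆ [−δ, δ] be a set of integers. Each of the following takes time $\tilde O(w\min\{|\Delta|+1,\delta^{1/2+\varepsilon}\})$.

(a) Computing $\min_{e\in\Delta}[A(t-e)+(z+e)^2]$ for all t ∈ [−w, w], with minimizers. The same holds with A(t + e) in place of A(t − e).

(b) Deciding, for every $e\in\Delta$, whether $A(s)+(z+e)^2+B(s+e)<0$ for some s.

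*Proof.* Direct evaluation gives the first bound. For the second, take a power L of 4 with δ ≤ L < 4δ and cut [−w, w] into intervals of length L. Only O(w/δ) pairs of intervals interact. After translating the second index by z, Lemma 3 applies to each pair, which proves (b).

For (a), let −C(t) be a threshold and run a binary search for all t simultaneously. This takes O(log U) calls. To recover a minimizer, first add (s + w)/((2w + 1)K) to A(s), where K is the common denominator. The minimum then determines s. The other version follows by reflecting the table. □

## 6 Propagation on a window of sums

In this section all domains have width at most an integer δ ≥ 1. The admissible sums form a nonempty integer interval $W\subseteq[s_0,s_M]$ with max W − min W ≤ δ. We proceed in three stages:

1. We show that optimal assignments change few entries of one vector of the chain.
2. We order the variables so that the partial sums of these changes stay small.
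3. We run the dynamic program on small partial sums only.

**Moves and tasks.** Choose a vector z of the chain with |q − S(z)| ≤ 2δ for all $q\in W$, and write assignments as x = z + y. A nonzero entry of y is a *move*. For a set I of variables, y(I) is the sum of the entries in I. Put $\mathrm{cost}_j(0)=0$ and

$$\mathrm{cost}_j(e)=(z_j+e)^2-z_j^2+\frac1{n+1}\quad(e\ne0),\qquad \mathrm{cost}(y)=\sum_j\mathrm{cost}_j(y_j).$$

The integer part of cost(y) is $\sum x_j^2-\sum z_j^2$. The fractional part breaks ties in favor of fewer moves.

A *task* consists of an integer t with |t| ≤ 3δ and at most one *frozen* variable i. It asks for an assignment z + y of least cost with S(y) = t and, if i is given, $y_i=0$. An optimal y is called a *best vector*. The next lemma is a standard proximity argument [16, 7].

**Lemma 4.** Every best vector has at most κ = min(n, 4δ) moves.

*Proof.* No nonempty set of its moves sums to zero. Otherwise, cancelling these moves would preserve the sum and, by Lemma 1, would not increase $\sum(x_j-c)^2$ for a suitable center c. It would therefore not increase $\sum x_j^2$, and the cost would drop.

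List the moves, taking a positive one when the partial sum is at most 0 and a negative one otherwise. As long as this is possible, the partial sums stay in (−δ, δ]. Afterwards they go monotonically to t. They are all distinct, including the initial 0, and lie among at most 4δ + 1 integers. □

**Ordering the variables.** Add variables with domain {0} until their number is $\nu=2^h$, with h ≥ 1 least possible. They have no moves, and n keeps its original meaning. An order places the variables at positions 0, …, ν − 1.

We first spread a known family of vectors evenly, by the potential method of discrepancy theory [17]. Let $k_u(J)$ be the number of nonzero entries of u in J.

**Lemma 5.** Consider at most R integer vectors in $[-\delta,\delta]^\nu$, and put λ = 8 ln(4R + 2) + 2. There is an order such that, for each vector u and each dyadic interval J of positions,

$$\Big|u(J)-\frac{|J|}{\nu}S(u)\Big|\le3\lambda\delta\Big(\sqrt{k_u(J)}+3\lambda\Big).$$

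It can be found deterministically in time near-linear in ν plus the total number of nonzero entries.

*Proof.* For each u, add to the family the vector equal to δ on the support of u and to 0 elsewhere. We first split a set J of even size into equal halves J′ and J″ such that every vector of the enlarged family satisfies

$$|u(J')-u(J'')|\le\lambda\delta\sqrt{k_u(J)}.\tag{3}$$

Ignore the vectors that vanish on J, and let Z be the total number of nonzero entries in J. Pair the elements of J arbitrarily, and give each vector two weights, both equal to 1.

Treat the pairs in turn. If j goes to J′ and its partner j′ to J″, multiply the two weights of u by 1 + η and 1 − η, where

$$\eta=\frac{u_j-u_{j'}}{4\delta\lceil\sqrt{k_u(J)}\rceil}.$$

The two ways of placing the pair change the total weight by opposite amounts. Choose one that does not increase it. Then round each changed weight up to a multiple of 1/Z.

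There are at most 2Z updates, so the total weight never exceeds 4R + 2. Each weight is at least the product of its factors. For each vector, |η| ≤ 1/2 and $\sum\eta^2\le1/4$. Since $\ln(1+\eta)\ge\eta-\eta^2$ in this range, we get $|\sum\eta|\le\ln(4R+2)+1/4$, which gives (3).

Split recursively to obtain the order. Each level takes near-linear time. Let $J_0\supset\dots\supset J_j=J$ be the path from the set of all variables to J, and put $k_r=k_u(J_r)$. Inequality (3) for the added vector gives $2k_{r+1}\ge k_r-\lambda\sqrt{k_r}$. Hence $\sqrt{k_r}\le\sqrt{2k_{r+1}}+\lambda$, and by induction

$$\sqrt{k_r}+3\lambda\le2^{(j-r)/2}\big(\sqrt{k_j}+3\lambda\big).$$

Inequality (3) for u now gives

$$|u(J_j)-2^{-j}u(J_0)|\le\sum_{r<j}2^{-(j-r)}\lambda\delta\sqrt{k_r}\le3\lambda\delta\big(\sqrt{k_j}+3\lambda\big).\qquad\square$$

The vectors we want to spread are the best vectors, which are not known. Chan [15] meets the same difficulty for Subset Sum, and balances small canonical solutions on dyadic intervals instead. We iterate this idea. Each order lets us compute canonical solutions, and these yield an order that handles twice as many moves within the same bound on the partial sums.

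Take $R=6\nu^2\delta$ in Lemma 5 and put

$$\omega=48h\lambda^2\delta\sqrt\kappa,\qquad w=\lceil h\omega\rceil+\delta=\tilde O(\delta\sqrt\kappa).$$

The *banded program* on an interval I of positions considers the vectors y supported on I for which z + y is an assignment and all partial sums lie in [−w, w]. For each total s, it finds such a vector $u^{I,s}$ of least cost, if one exists. It adds the variables one at a time by Corollary 2(a), treating the entry 0 separately.

**Definition 4.** An order is *b-good* if every feasible task has a best vector y such that |y(I)| ≤ ω for every dyadic interval I containing at most b moves of y.

**Algorithm 1: GoodOrder**

```
take any order;  b ← ⌈√κ⌉
while b < κ do
    run the banded program on every dyadic interval I
    reorder the variables by Lemma 5, applied to all vectors u^{I,s}
    b ← 2b
end
```

There are at most 2ν(2νδ + 1) ≤ R vectors $u^{I,s}$, so Lemma 5 applies.

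**Lemma 6.** Throughout Algorithm 1, the current order is b-good.

*Proof.* This holds initially because bδ ≤ ω. Suppose it holds for some b with $\sqrt\kappa\le b<\kappa$. Fix a feasible task and the best vector y given by Definition 4.

Call a dyadic interval *heavy* if it contains the frozen variable or more than b moves of y, and *light* otherwise. The maximal light intervals $I_1,\dots,I_p$ partition the unfrozen variables. Each is the whole range or a half of a heavy interval. By Lemma 4, at most κ/b + 1 ≤ 2κ/b intervals of any one length are heavy. Hence

$$p\le4h\kappa/b.$$

A prefix of a light interval is a union of at most h light dyadic intervals. So the restriction of y to $I_r$ has all its partial sums in [−w, w], and $u_r=u^{I_r,y(I_r)}$ costs no more than this restriction. The vector $y'=\sum_r u_r$ has the same sum t as y and vanishes on the frozen variable. It is therefore a best vector.

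Let J be a dyadic interval of the new order that contains at most 2b moves of y′. The $u_r$ have disjoint supports, so $\sum_r k_{u_r}(J)\le2b$. By Lemma 5 and the Cauchy–Schwarz inequality,

$$|y'(J)|\le|t|+3\lambda\delta\sqrt{2bp}+9\lambda^2\delta p\le3\delta+3\lambda\delta\sqrt{8h\kappa}+36h\lambda^2\delta\sqrt\kappa\le\omega.$$

The new order is thus 2b-good. □

**Filtering.** We can now run a forward and a backward pass as in [6], on tables of length O(w).

**Theorem 3 (One window).** Under the assumptions of this section, one can deterministically compute f on W and find all values that occur in an assignment with $S(x)\in W$ and v(x) ≤ π. The time is

$$\tilde O\Big(N+\min\big\{N\delta\sqrt\kappa,\;\; n\delta^{3/2+\varepsilon}\sqrt\kappa,\;\; \delta^{7/2}\big\}\Big).$$

*Proof.* Algorithm 1 has O(log 2κ) rounds, and each variable lies in h + 1 dyadic intervals. By Corollary 2, the banded programs take time $\tilde O(w\min\{N,n\delta^{1/2+\varepsilon}\})$. The vectors $u^{I,s}$ have total length $\tilde O(w\nu)$, so reading them and applying Lemma 5 fit within this bound.

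At the end b ≥ κ. By Lemmas 4 and 6, every feasible task then has a best vector whose partial sums all lie in [−hω, hω].

For q = S(z) + t, put

$$T(t)=\sum_jz_j^2-\lfloor\pi+q^2/n\rfloor-1\quad\text{if }q\in W,$$

and T(t) = +∞ otherwise. An assignment x = z + y has $S(x)\in W$ and v(x) ≤ π exactly when cost(y) + T(S(y)) < 0.

Number the variables 1, …, ν in the final order, and allow only partial sums in [−w, w]. Let $A_i(s)$ be the least cost of reaching the partial sum s with the first i variables. Let $B_i(s)$ be the least cost of continuing from s with the remaining variables, including the final term T. Corollary 2(a) computes these tables.

For |t| ≤ 3δ, the entry $A_\nu(t)$ is the optimum of the task with no frozen variable. This gives f on W. We claim that a value $z_i+e\in D_i$ is among the required values exactly when

$$A_{i-1}(s)+\mathrm{cost}_i(e)+B_i(s+e)<0\quad\text{for some }s.\tag{4}$$

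If (4) holds, the tables describe a suitable assignment. Conversely, let x be a suitable assignment with $x_i=z_i+e$. The task with i frozen and t = S(x) − S(z) − e is feasible, and |t| ≤ 3δ. Take its best vector with small partial sums, and set the i-th entry to e. The result has the same sum as x − z, costs no more, and has partial sums in [−w, w]. So (4) holds.

Corollary 2(b) decides (4) for all e ≠ 0, and e = 0 is checked directly. This proves the first two bounds.

For the third bound we discard moves, as in [7]. For each e ≠ 0, among the variables j with $z_j+e\in D_j$, keep the move e for the κ + 1 of least $\mathrm{cost}_j(e)$, or for all of them if there are fewer. Suppose that a best vector uses a discarded move e. Then one of the κ + 1 variables kept for e is neither moved nor frozen, and it can take over the move at no greater cost. So no task changes its optimum.

Only $O(\delta^2)$ moves remain. Drop the variables that have none, and compute the order and the tables for the reduced domains. This takes time $\tilde O(w\delta^2)=\tilde O(\delta^{7/2})$. Criterion (4) still applies to every original value of a remaining variable, because its proof does not require the move e to be kept.

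It remains to avoid testing (4) for all N values. For each e ∈ [−δ, δ], choose t with |t| ≤ 3δ minimizing $A_\nu(t)+T(t+e)$. If the minimum is infinite, no value $z_i+e$ qualifies. Otherwise, read off a best vector $y^e$ of sum t. If $y^e_i=0$, which includes every dropped variable, freezing i does not change this minimum. The value $z_i+e$ then qualifies exactly when $\mathrm{cost}_i(e)+A_\nu(t)+T(t+e)<0$. By Lemma 4, at most $(2\delta+1)\kappa=O(\delta^2)$ values are left, and (4) is checked for each of them in time $\tilde O(w)$. □

## 7 Propagation from μ and σ to X, and narrowing of μ and σ

We return to an arbitrary interval Q. By Corollary 1, the chain provides the supports except near the two ends of Q. Two further windows locate the extreme values of the mean.

**Algorithm 2: SpreadFilter**

```
build the chain and mark the values with a chain support (Lemma 2)
windows ← { Q ∩ [q⁻, q⁻+ρ],  Q ∩ [q⁺−ρ, q⁺] }
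if some vector of the chain is a solution then
    s⁻, s⁺ ← least and greatest sum of such a vector
    add Q ∩ [s⁻−ρ, s⁻] and Q ∩ [s⁺, s⁺+ρ] to the windows
end
for each window W do
    restrict a copy of the domains to [min W / n − √π, max W / n + √π]
    apply Theorem 3 with δ = 2ρ and mark the values found
end
remove the unmarked values, and fail if none is marked
narrow μ and σ using the solutions found on the chain and in the windows
```

Before Theorem 3 is applied, W is intersected with the range of sums of the restricted domains. A window is skipped if it or a restricted domain is empty.

**Theorem 4 (Domain consistency for SPREAD).** Let the domains be arbitrary finite sets of integers, let μ be restricted to an interval, and let σ be bounded from above. Algorithm 2 decides whether a solution exists and achieves domain consistency. If solutions exist, it also finds their least mean, their greatest mean and their least standard deviation. It is deterministic and, for every fixed ε > 0 and with m = min(n, ρ), runs in time

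$$\tilde O\Big(N+\min\big\{N\rho\sqrt m,\;\; n\rho^{3/2+\varepsilon}\sqrt m,\;\; \rho^{7/2}\big\}\Big).$$

In particular, the time is both $\tilde O((nd)^{3/2+\varepsilon})$ and $\tilde O(N+d^{7/2})$.

*Proof.* Every entry of a solution lies within $\sqrt\pi$ of its mean. So restricting the domains loses no solution with sum in W. The restricted widths are at most $\min\{d,\rho/n+2\sqrt\pi\}\le2\rho$, and Theorem 3 applies. There are at most four windows, so Lemma 2 and Theorem 3 give the running time. The last two bounds follow from ρ ≤ d and N ≤ n(d + 1).

Every marked value is supported. Conversely, let x be a solution. If S(x) lies in one of the first two windows, all values of x are marked there. Otherwise every integer within ρ of S(x) belongs to Q, and Corollary 1(b) gives each value of x a chain support.

In the same way, Corollary 1(a) shows that the least variance of a solution is attained on the chain or in one of the first two windows.

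Finally, let q be the least sum of a solution, and suppose that it lies outside the first two windows. By Corollary 1(a), some vector of the chain is a solution of sum less than q + ρ. Hence $q\le s^-<q+\rho$, and q lies in the third window. The greatest sum is treated symmetrically. □

## 8 Conclusion

The convexity theorem of [1] describes the least variance after the domains are relaxed to intervals. We have shown that, on the true domains, this function is known along a chain of centered assignments and lies above concave arcs in between. This gives domain consistency in near-linear time for an unrestricted mean, and reduces an interval for the mean to four short windows. On these windows, a deterministic ordering of the variables and a faster layer bring the time from $O(n^2d^2)$ down to $\tilde O((nd)^{3/2+\varepsilon})$.

We do not claim that this exponent is optimal. In particular, we have not used the recent subquadratic algorithms for general min-plus convolution [18]. The bounds are asymptotic, and the propagator has not been evaluated experimentally.
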